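# Algorithms and Sharp Bounds for Derandomizing Fair Portfolio Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that offers $p$ financial products to $g$ groups of consumers can be much fairer in expectation, by drawing its menu from a lottery, than it can be with any fixed menu of that size. We ask how large a fixed menu must be to serve every group as well as the lottery does. We allow arbitrary consumer preferences and, more generally, any monotone submodular group welfare. Diana et al. showed that $gp$ products suffice.

We prove that the worst-case answer is $(1+o(1))\big(g+p\sqrt{\pi\ln g}\big)$ as $g\to\infty$, uniformly in $p$. A deterministic polynomial-time algorithm builds such a menu from the lottery. The matching lower bound holds for Markowitz investors who may exclude assets, even if only the worst group's regret has to be matched. If regrets may grow by a factor $\alpha$, the answer is $p\int_0^{\ln g/\ln\alpha}(1-g^{-1/x^2})\,dx$ up to an additive $O(p+g)$. We also determine its order of magnitude for all $p$, $g$ and $\alpha$.

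## 1 Introduction

In the fair portfolio design problem of Diana et al. [1], a firm chooses a small *menu* of products, and each consumer takes the best one she can accept. Her *regret* is the return she loses relative to a product made for her. The firm wants a low average regret in each of $g$ groups.

Fairness can be required *ex ante*, of a lottery over menus, or *ex post*, of one menu. The ex ante problem is a zero-sum game, and its value can be better by a factor of $\Omega(g)$. But a firm usually has to commit to one menu. Diana et al. therefore propose to pay for determinism with extra products. They prove that $gp$ products match any lottery over $p$ products, and they give a heuristic that does well with far fewer in experiments.

This paper determines how many products are needed when preferences are unrestricted. Consumers may differ in risk tolerance, as in [1], and also in beliefs, tax treatment, or the assets they refuse to hold. In this generality the question applies to any selection problem with diminishing returns, such as placing facilities or sensors or choosing a committee.

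**Related Work.** Maximizing the minimum of $g$ monotone submodular functions was studied by Krause et al. [2]. They match the best deterministic solution with a blow-up in size that is logarithmic in $g$ and in the integer values of the functions. Chen et al. [3] take the union of the support of a lottery. Torrico et al. [4] obtain a $1-\varepsilon$ fraction of the optimum with blow-up $O(\log(g/\varepsilon))$. When $g$ is small relative to $p$, a $1-1/e-\varepsilon$ fraction is achievable with no blow-up [5, 6, 7]. Losing a fixed fraction of welfare gives no multiplicative guarantee on regret. To our knowledge, $gp$ is the best previous bound for exact matching that depends only on $p$ and $g$.

In metric spaces, Harris et al. [8] "determinize" lotteries over $p$ centers, for example by using $3p$ centers and tripling each client's expected distance. For socially fair clustering, Ghadiri et al. [9] lose a constant factor in cost with $p+g$ centers, and Makarychev and Vakilian [10] lose $O(\log g/\log\log g)$ with $p$ centers. These results rely on the triangle inequality. Salem et al. [11] study the advantage of randomization for minmax group fairness in combinatorial optimization.

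Our proofs use three classical tools: the greedy inequality [12], linear lower bounds from marginal values [13], and pessimistic estimators [14]. Two ideas in Section 4.3 are also borrowed. Elements of large marginal value are treated separately in [5, 6], and one distribution satisfying all groups' greedy inequalities is used in [7].

**Our Results and Techniques.** In Section 3 we prove lower bounds, and in Section 4 we give an algorithm that meets them. Section 5 combines the two into our main theorem. Matching a lottery exactly takes
$$(1+o(1))\left(g+p\sqrt{\pi\ln g}\right)$$
products in the worst case, and matching it within a factor $\alpha$ takes
$$p\int_0^{\ln g/\ln\alpha}\left(1-g^{-1/x^2}\right)dx\ \pm\ O(p+g).$$

The integral describes the algorithm. It selects a sequence of menus from the lottery and keeps about a $1-g^{-1/j^2}$ fraction of the $j$-th one (Sections 4.1 and 4.2). This brings every group within a factor $\alpha$ of its average regret over the worst $e^{-5}$ fraction of the lottery's outcomes. A greedy procedure then replaces that average by the true mean, at a cost of about one product per group (Section 4.3). The lower bound shows that no other profile of fractions is cheaper by more than $O(p)$ products.

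## 2 Model and Preliminaries

### 2.1 Products and Bespoke Returns

There is a finite catalog $\mathcal P$ of products, and a *menu* is a subset $S\subseteq\mathcal P$. Consumer $i$ gets return $u_i(c)\ge0$ from product $c$. Cash, with return zero, is always available. The model of [1] is the case in which $u_i(c)$ is the expected return of $c$ if its risk is within her tolerance, and zero otherwise.

Our lower bounds use *screening instances*. Here assets have mean $1$ and variance $1$, all risk tolerances are $1$, and portfolios are long-only and fully invested. Each consumer has a list of acceptable assets and will only hold portfolios supported on that list. Replacing a portfolio by one of its assets hurts nobody, so we take $\mathcal P$ to be the set of assets. Then $u_i(c)=1$ if $i$ accepts $c$, and $u_i(c)=0$ otherwise.

### 2.2 Regret Functions

The regret of consumer $i$ is $\max_{c\in\mathcal P}u_i(c)-\max_{c\in S}u_i(c)$, where an empty maximum is zero. Let $R_k(S)$ be the average regret in group $k$. Write $S+c=S\cup\{c\}$ and $z_+=\max\{z,0\}$.

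**Definition 1.** A *regret function* is a nonincreasing $R:2^{\mathcal P}\to\mathbb R_{\ge0}$ such that $R(S)-R(S+c)\ge R(T)-R(T+c)$ for all $S\subseteq T$ and all $c$.

Every $R_k$ is a regret function. So is $f(\mathcal P)-f(S)$ for any monotone submodular $f$. Our upper bounds use only this definition. By telescoping, it implies
$$\sum_{c\in A}\big(R(S)-R(S+c)\big)\ \ge\ R(S)-R(S\cup A)\ \ge\ \big(R(S)-R(A)\big)_+ .\tag{1}$$

### 2.3 Group Fairness: Matching *ex ante* Guarantees *ex post*

A *$p$-lottery* $\mathcal C$ is a distribution over menus of size at most $p$. Put $\bar r_k=\mathbb E_{A\sim\mathcal C}R_k(A)$. The ex post and ex ante minmax regrets are
$$\mathcal R_{\rm fair}(p)=\min_{|S|\le p}\max_kR_k(S),\qquad \widehat{\mathcal R}_{\rm fair}(p)=\min_{\mathcal C}\max_k\bar r_k .$$
For $\alpha\ge1$, a menu $S$ *$\alpha$-matches* $\mathcal C$ if $R_k(S)\le\alpha\bar r_k$ for every $k$. We study two quantities, for $p\ge1$ and $g\ge2$.

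- $N_\alpha(p,g)$ is the least $N$ such that, for any $g$ regret functions, every $p$-lottery is $\alpha$-matched by a menu of size at most $N$.
- $M_\alpha(p,g)$ is the least $M$ such that $\mathcal R_{\rm fair}(M)\le\alpha\widehat{\mathcal R}_{\rm fair}(p)$ in every screening instance with at most $g$ groups.

Matching an optimal lottery shows that $M_\alpha\le N_\alpha$. We bound $M_\alpha$ from below and $N_\alpha$ from above, in terms of
$$\Phi_\alpha(L)=\int_0^{L/\ln\alpha}\left(1-e^{-L/x^2}\right)dx .$$
The upper limit is $\infty$ when $\alpha=1$. All implied constants in this paper are absolute.

**Fact 1.** For $\alpha\ge1$ and $0<L\le L'$:

1. $\Phi_1(L)=\sqrt{\pi L}$ and $\Phi_\alpha(L)\ge\sqrt{\pi L}-\ln\alpha$.
2. $\Phi_\alpha(L)=\Theta(\min\{\sqrt L,\,L/\ln\alpha\})$.
3. $0\le\Phi_\alpha(L')-\Phi_\alpha(L)\le3(\sqrt{L'}-\sqrt L)$.

*Proof.* See Appendix A.1. ∎

## 3 Separation Between Lotteries and Single Menus

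In this section we prove the following lower bounds.

**Theorem 1.** For all $p,g,\alpha$,
$$M_\alpha(p,g)\ge p\,\Phi_\alpha(\ln g)-O(p).$$
Moreover, for all sufficiently large $g$ and all $p$,
$$M_1(p,g)\ge g-\frac{g}{\ln g}+p\sqrt{\pi\ln g}-O(p).$$

We first observe that it is enough to find a lottery that is hard to match.

**Lemma 1.** Suppose a screening instance with at most $g$ groups has a $p$-lottery for which every $\bar r_k$ is a positive rational. If every $\alpha$-matching menu has size at least $N$, then $M_\alpha(p,g)\ge N$.

*Proof.* A consumer who accepts no asset always has regret zero. By replicating a group and adding such consumers, we can multiply its regret function by any rational in $(0,1]$. Multiply $R_k$ by $\rho/\bar r_k$, where $\rho=\min_k\bar r_k$. In the new instance $\widehat{\mathcal R}_{\rm fair}(p)\le\rho$. Any menu whose maximum regret there is at most $\alpha\rho$ must $\alpha$-match the original lottery. ∎

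The hard instance has groups at many scales. At scale $n$, whichever $n$ menus of the lottery the designer relies on most, some group rejects all of them.

**Lemma 2.** For integers $p\ge1$ and $L\ge2$, there are a screening instance with at most $Le^L$ groups and a $p$-lottery with rational $\bar r_k\in(0,\frac12]$ such that, for every $\alpha\ge1$, every $\alpha$-matching menu has size at least $p(\Phi_\alpha(L)-3)$.

*Proof.* For integers $1\le n\le L/2$, let $m_n=\lfloor ne^{L/n-1}\rfloor$. Then $m_n\ge2n$ and $m_n\ge ne^{L/n-2}$. Let $Q=\prod_nm_n$. The assets are the pairs in $[Q]\times[p]$, and the lottery is uniform over the menus $A_j=\{j\}\times[p]$.

There is a group for each $n$ and each set $I$ of $n$ residues modulo $m_n$. Since $\binom{m_n}{n}\le(em_n/n)^n\le e^L$, there are at most $Le^L$ groups. Group $(n,I)$ has one consumer for each $z\in[p]^Q$. She accepts exactly the assets $(j,z_j)$ with $j\bmod m_n\notin I$.

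For a menu $S$, put $x_j=|S\cap A_j|/p$. The coordinates of a uniform $z$ are independent, so
$$R_{n,I}(S)=\prod_{j:\ j\bmod m_n\notin I}(1-x_j),\qquad \bar r_{n,I}=\frac n{m_n}\le e^{2-L/n}.$$

Suppose $S$ $\alpha$-matches the lottery. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the numbers $-\ln(1-x_j)\in[0,\infty]$ in decreasing order. For $n\le L/2$, choose $I$ to contain the residues of the $n$ indices with the largest $x_j$. The constraint of group $(n,I)$, together with $\lambda_j\ge0$, gives
$$\sum_{j>n}\lambda_j\ \ge\ (L/n-\ln\alpha)_+-2.\tag{2}$$
For $n>L/2$ the right side is negative, so (2) holds for all $n\ge1$.

Fix $s>0$, and let $n-1$ be the number of $j$ with $\lambda_j>s$. By (2),
$$\sum_j\min\{\lambda_j,s\}\ \ge\ ns+(L/n-\ln\alpha)_+-s-2\ \ge\ \int_0^{L/\ln\alpha}\min\{L/x^2,s\}\,dx-s-2 .$$
For the last step, bound the integrand by $s$ when $x\le n$ and by $L/x^2$ when $x>n$.

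Now multiply by $e^{-s}$ and integrate over $s>0$. Since $\int_0^\infty e^{-s}\min\{\lambda,s\}\,ds=1-e^{-\lambda}$, we obtain
$$|S|/p=\sum_j(1-e^{-\lambda_j})\ \ge\ \Phi_\alpha(L)-3.\qquad∎$$

*Proof of Theorem 1.* The first bound is trivial for bounded $g$. Otherwise, let $L$ be the largest integer with $Le^L\le g$. Then $\sqrt{\ln g}-\sqrt L=O(1)$, and the bound follows from Lemmas 1 and 2 and Fact 1.

For the second bound, let $L$ be the largest integer with $Le^L\le g/\ln g$. Again $\sqrt{\ln g}-\sqrt L=O(1)$. Start from the instance of Lemma 2 and add groups until there are $g$. Each new group is one consumer who accepts only a new asset of her own. With probability $\varepsilon=\min_k\bar r_k$, the new lottery offers one uniformly random new asset. Otherwise it follows the old lottery.

Each new group has expected regret strictly between $0$ and $1$, so a $1$-matching menu contains every new asset. There are at least $g-g/\ln g$ of these. Each old group has expected regret at most $\bar r_k+\varepsilon\le2\bar r_k$. By Lemma 2 and Fact 1, the menu therefore contains at least $p(\Phi_2(L)-3)\ge p(\sqrt{\pi L}-4)$ old assets. Lemma 1 finishes the proof. ∎

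## 4 An Algorithm to Match a Lottery

The algorithm receives the lottery as an explicit list of menus and probabilities, and it can evaluate each $R_k$. Running time counts these evaluations and exact real operations, including $\exp$ and $\ln$.

**Theorem 2.** There is a deterministic polynomial-time algorithm that, given $g$ regret functions, a $p$-lottery, $\alpha\ge1$ and $\delta\in(0,\frac12]$, outputs an $\alpha$-matching menu of size at most
$$p\,\Phi_\alpha(\ln g)+\Big(1+4\delta+\frac1{\ln g}\Big)g+O(p/\delta).$$

Fix $\eta=e^{-5}$. For $A\sim\mathcal C$, the regret $R_k(A)$ is distributed as $Y_k(U)$, where $Y_k$ is nondecreasing and $U$ is uniform on $[0,1]$. Define the mean regrets in the worst and best outcomes,
$$w_k=\mathbb E[Y_k(U)\mid U>1-\eta],\qquad b_k=\mathbb E[Y_k(U)\mid U\le1-\eta].$$
Then $0\le b_k\le w_k$, and
$$\bar r_k=\eta w_k+(1-\eta)b_k,\qquad w_k=\int_0^\infty\min\Big\{1,\frac{\Pr[R_k(A)>s]}{\eta}\Big\}\,ds.\tag{3}$$
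Sections 4.1 and 4.2 bring each regret down to $\alpha w_k$. Section 4.3 brings it down to $\alpha\bar r_k$.

### 4.1 Choosing Menus and Fractions

Let $L$ be the smallest positive integer with $e^L\ge6gL$. Then $\ln g\le L\le\ln g+1+\ln(6L)$, so Fact 1 gives
$$\Phi_\alpha(L)=\Phi_\alpha(\ln g)+O(1).\tag{4}$$
Set
$$K=\min\{L,\lceil L/\ln\alpha\rceil\},\qquad t=\lfloor L^{1/3}\rfloor,\qquad \lambda_1=\infty,\qquad \lambda_j=\frac{L}{j(j-1)}\quad(j\ge2).$$
Note that $L/K\le1+\ln\alpha$, and that $\sum_{j>n}\lambda_j=L/n$ for $n\ge1$.

Let $x_j=1$ for $j\le t$ and $x_j=1-e^{-\lambda_j}$ for $j>t$. Let $J\subseteq[K]$ contain each $j$ independently with probability $x_j$. In particular, $1\in J$ always.

The rates $\lambda_j$ are chosen so that deleting a random subset of them rarely leaves a small sum. The bound is the same for every deletion probability.

**Lemma 3.** Let $\ell>0$. Let $\xi_1,\dots,\xi_K$ be independent indicators with $\Pr[\xi_j=0]\le e^{-\ell}$, and let $\Lambda=\sum_{j:\xi_j=1}\lambda_j$. Then
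$$\mathbb E\exp\Big(\frac L\ell\Big(\ell-3-\frac LK-\Lambda\Big)\Big)\le2e^{-L}.$$

*Proof.* See Appendix A.2. ∎

**Lemma 4.** In deterministic polynomial time one can find menus $A_1,\dots,A_K$ in the support of $\mathcal C$, and a set $E$ of at most $g/L^2$ groups, such that:

1. $\sum_{j\le K}x_j\le\Phi_\alpha(L)+2$.
2. For every $k$, $\ \mathbb E_J\min_{j\in J}R_k(A_j)\le\alpha w_k$.
3. For every $k\notin E$, some $j\le K$ has $x_j=1$ and $R_k(A_j)\le\alpha w_k$.

*Proof.* **Property 1.** For $j\ge2$ we have $1-e^{-\lambda_j}\le\int_{j-2}^{j-1}(1-e^{-L/x^2})\,dx$. Since $K-1\le L/\ln\alpha$, it follows that $\sum_{j\le K}(1-e^{-\lambda_j})\le1+\Phi_\alpha(L)$. For $j\le t$ we have $e^{-\lambda_j}\le1/\lambda_j\le t^2/L$. So raising the first $t$ terms to $1$ adds at most $t^3/L\le1$.

**Choice of the menus.** Define the rank
$$q_k(A)=\Pr_{A'\sim\mathcal C}[R_k(A')\ge R_k(A)].$$
A small rank means that $A$ is unusually bad for group $k$. For every $\mu\ge0$ we have $\Pr_{A\sim\mathcal C}[q_k(A)\le\mu]\le\mu$. For $\ell\in[L]$, put
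$$\Lambda_{k,\ell}=\sum_{j\le K:\ q_k(A_j)>e^{-\ell}}\lambda_j .$$
If $K>t$, let $E$ be the set of groups $k$ with $q_k(A_j)\le\eta$ for all $j\le t$. Otherwise let $E=\emptyset$. Consider
$$W=\sum_{k=1}^g\sum_{\ell=1}^L\exp\Big(\frac L\ell\Big(\ell-3-\frac LK-\Lambda_{k,\ell}\Big)\Big)+\sum_{k=1}^g\mathbf 1[q_k(A_1)\le e^{-L}]+\frac{L^2}g|E| .$$
If the $A_j$ are drawn independently from $\mathcal C$, then Lemma 3 gives
$$\mathbb EW\le g(2L+1)e^{-L}+L^2e^{-5t}\le\tfrac12+(t+1)^6e^{-5t}\le\tfrac12+64e^{-5}<1 .$$

The quantity $W$ is a sum of $O(gL)$ terms, each a product of functions of the individual $A_j$. Its conditional expectations can therefore be computed in polynomial time. Fix the $A_j$ one at a time without increasing the conditional expectation. The result has $W<1$. Hence $|E|\le g/L^2$, and for all $k$ and all $\ell\in[L]$,
$$q_k(A_1)>e^{-L},\qquad \Lambda_{k,\ell}\ge\ell-4-\ln\alpha .\tag{5}$$

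**Property 2.** Fix $k$ and $s\ge0$, and let $\mu=\Pr_{A\sim\mathcal C}[R_k(A)>s]$. Any menu with $q_k(A)>\mu$ has $R_k(A)\le s$. We claim that
$$\Pr_J\Big[\min_{j\in J}R_k(A_j)>s\Big]\le\frac{\alpha\mu}\eta .$$

If $\mu>1/e$, the right side exceeds $1$. If $\mu\le e^{-L}$, then $R_k(A_1)\le s$ by (5), so the left side is $0$.

Otherwise, let $\ell=\lfloor\ln(1/\mu)\rfloor\in[L]$, so that $\mu\le e^{-\ell}$. The event requires $J$ to miss every $j$ with $q_k(A_j)>e^{-\ell}$. By (5), this has probability at most $e^{-\Lambda_{k,\ell}}\le\alpha e^{4-\ell}\le\alpha e^5\mu$, which proves the claim.

The probability is thus at most $\alpha\min\{1,\mu/\eta\}$. Integrating over $s$ and using (3) gives Property 2.

**Property 3.** If $K\le t$, then $J=[K]$ and this is Property 2. If $K>t$ and $k\notin E$, some $j\le t$ has $q_k(A_j)>\eta$. The integrand in (3) then equals $1$ for all $s<R_k(A_j)$. Hence $R_k(A_j)\le w_k$. ∎

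### 4.2 Rounding the Fractions

Instead of offering $A_j$ with probability $x_j$, we can offer a suitable $x_j$ fraction of it with certainty.

**Lemma 5.** Given $h\ge0$ regret functions, one can find a menu $S$ of size at most $\sum_{j\le K}x_j|A_j|+Kh$ that contains every $A_j$ with $x_j=1$ and satisfies
$$R_k(S)\le\mathbb E_J\,R_k\Big(\bigcup_{j\in J}A_j\Big)$$
for each of the $h$ functions. The running time is $2^K$ times a polynomial.

*Proof.* Let $V_j=\bigcup_{i\in J,\,i>j}A_i$ and $S_0=\emptyset$. We choose $T_j\subseteq A_j$ and set $S_j=S_{j-1}\cup T_j$ so that $\mathbb E R_k(S_j\cup V_j)$ never increases with $j$. Then $S=S_K$ satisfies the regret bound.

If $x_j=1$, take $T_j=A_j$. Otherwise, consider the regret functions $F_k(T)=\mathbb E R_k(S_{j-1}\cup T\cup V_j)$. List $A_j$ as $c_1,\dots,c_r$, and put
$$v_{k,i}=F_k(\{c_1,\dots,c_{i-1}\})-F_k(\{c_1,\dots,c_i\})\ge0 .$$
By diminishing returns, $F_k(\emptyset)-F_k(T)\ge\sum_{c_i\in T}v_{k,i}$ for all $T\subseteq A_j$, with equality for $T=A_j$.

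Take an optimal vertex of the linear program
$$\min\sum_iz_i\quad\text{subject to}\quad z\in[0,1]^r,\qquad\sum_iv_{k,i}z_i\ge x_j\sum_iv_{k,i}\ \text{ for all }k .$$
The constant vector $x_j$ is feasible, and a vertex has at most $h$ fractional coordinates. So the support $T_j$ of the vertex has size at most $x_jr+h$. Moreover,
$$F_k(T_j)\le(1-x_j)F_k(\emptyset)+x_jF_k(A_j)=\mathbb E R_k(S_{j-1}\cup V_{j-1}),$$
as required. Each value of $F_k$ is a sum of at most $2^K$ terms. ∎

### 4.3 A Greedy Algorithm to Close the Gap

Suppose that, for some $P>0$, there is a random product $c$ with
$$\mathbb E\big[R_k(S)-R_k(S+c)\big]\ge\frac{R_k(S)-b_k}{P}\qquad\text{for all }S\text{ and }k.\tag{6}$$
Starting from a menu $S_0$, we want to shrink every gap $R_k-b_k$ by a factor $e^{\theta}$, where $\theta>0$. Greedy minimization of the sum of the normalized gaps takes about $P(\theta+\ln g)$ steps, which is too many. The algorithm below avoids the $P\ln g$ term.

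Give group $k$ the goal $\gamma_k=b_k+e^{-\theta}(R_k(S_0)-b_k)_+$. Call it *active* at $S\supseteq S_0$ if $R_k(S)>\gamma_k$. An active group has $\gamma_k>b_k$, and we define its distance from the goal as
$$d_k(S)=\ln\frac{R_k(S)-b_k}{\gamma_k-b_k}\in(0,\theta].$$

> **Algorithm 1: Greedy with a Shared Clock**
>
> 1. Set $S\leftarrow S_0$ and $\tau\leftarrow\theta/\delta$.
> 2. While some group is active, let $Z_k=\tau-d_k(S)$ for each active $k$, and take one of two steps.
>    - *Private step.* Suppose there are an active $k$ and a product $c$ such that either $k$ is inactive at $S+c$, or $d_k(S)-d_k(S+c)\ge Z_k/2$. Add $c$ to $S$.
>    - *Shared step.* Otherwise, decrease $\tau$ by $1/(3P)$. Then add the product $c$ maximizing $\prod_{k\text{ active}}(\tau-d_k(S+c))$.
> 3. Output $S$.

**Lemma 6.** If (6) holds and $\delta\in(0,\frac12]$, Algorithm 1 meets every goal after adding at most $3\theta P/\delta+(1+4\delta)g$ products.

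*Proof.* Let $\tau_0=\theta/\delta$. Initially $Z_k=(1-\delta)\tau_0>0$ for each active group, and private steps never decrease any $Z_k$. We show that a shared step keeps all the $Z_k$ positive and does not decrease their product.

In a shared step, no product deactivates any group. For an active $k$, the progress $\Delta_k(c)=d_k(S)-d_k(S+c)$ lies in $[0,Z_k/2)$ for every $c$. Since $-\ln(1-y)\ge y$,
$$\Delta_k(c)\ge\frac{R_k(S)-R_k(S+c)}{R_k(S)-b_k}.$$
Put $\sigma=1/(3P)$. The random product in (6) has $\mathbb E\Delta_k(c)\ge3\sigma$. In particular, $\sigma<Z_k/2$.

Choosing $c$ multiplies $Z_k$ by $1+y$, where $y=(\Delta_k(c)-\sigma)/Z_k\in(-\frac12,\frac12)$. So $Z_k$ stays positive. Also $y^2\le|y|/2\le(\Delta_k(c)+\sigma)/(2Z_k)$, and therefore
$$\ln(1+y)\ \ge\ y-y^2\ \ge\ \frac{\Delta_k(c)-3\sigma}{2Z_k}.$$
The right side has nonnegative expectation for every active $k$. Summing over $k$, some product does not decrease $\prod_kZ_k$, and hence neither does the maximizer.

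After a shared step, $\tau=Z_k+d_k(S)>0$ for an active $k$. So there are at most $\tau_0/\sigma=3\theta P/\delta$ shared steps.

To count the private steps, let
$$\Psi=\sum_{k\text{ active}}\ln\frac{3\tau_0}{2Z_k}.$$
Each term is at least $\ln\frac32$, because $Z_k\le\tau_0$. Shared steps do not increase $\Psi$. A private step either removes a term or decreases one by at least $\ln\frac32$, and it increases none. Initially $\Psi\le g\big(\ln\frac32+\ln\frac1{1-\delta}\big)$. The number of private steps is thus at most
$$g\left(1+\frac{\ln\frac1{1-\delta}}{\ln\frac32}\right)\le(1+4\delta)g.\qquad∎$$

### 4.4 Proof of Theorem 2

Apply Lemma 4, and then apply Lemma 5 to the groups in $E$. Call the resulting menu $S_0$. Since $K\le L$,
$$|S_0|\le p(\Phi_\alpha(L)+2)+g/L.$$
Every group has $R_k(S_0)\le\alpha w_k$. For $k\in E$ this follows from Property 2, because a union of menus is at least as good as each of them. For $k\notin E$ it follows from Property 3.

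Next, draw $A\sim\mathcal C$ and let $c$ be uniform in $A$, or arbitrary if $A$ is empty. By (1), for all $S$ and $k$,
$$\mathbb E\big[R_k(S)-R_k(S+c)\big]\ \ge\ \frac1p\,\mathbb E\big(R_k(S)-Y_k(U)\big)_+\ \ge\ \frac{1-\eta}p\big(R_k(S)-b_k\big).$$
The last step restricts the expectation to $U\le1-\eta$. So (6) holds with $P=p/(1-\eta)$.

Run Algorithm 1 from $S_0$ with $\theta=5$. It adds at most $16p/\delta+(1+4\delta)g$ products. Since $\alpha w_k\ge b_k\ge0$, its output satisfies
$$R_k(S)\ \le\ b_k+\eta(\alpha w_k-b_k)\ =\ (1-\eta)b_k+\alpha\eta w_k\ \le\ \alpha\bar r_k .$$

The size bound follows from (4) and $L\ge\ln g$. For the running time, note that $2^K\le e^L=O(g\log g)$. Every step of Algorithm 1 adds a new product, since an old one would neither qualify for a private step nor preserve $\prod_kZ_k$. ∎

## 5 The Size of the Smallest Matching Menu

We can now state the main result.

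**Theorem 3.** Let $X_\alpha$ denote either $M_\alpha(p,g)$ or $N_\alpha(p,g)$.

1. As $g\to\infty$, uniformly in $p\ge1$,
$$X_1=\left(1+O\big((\ln g)^{-1/4}\big)\right)\left(g+p\sqrt{\pi\ln g}\right).$$
2. For all $p\ge1$, $g\ge2$ and $\alpha\ge1$,
$$p\,\Phi_\alpha(\ln g)-O(p)\ \le\ X_\alpha\ \le\ p\,\Phi_\alpha(\ln g)+O(p+g).$$
3. For all $p\ge1$, $g\ge2$ and $\alpha\ge1$,
$$X_\alpha=\Theta\left(p+p\min\Big\{\sqrt{\ln g},\frac{\ln g}{\ln\alpha}\Big\}+\frac p{\ln\alpha}\ln\Big(1+\frac{g\ln\alpha}p\Big)\right),$$
where the last term is read as $g$ when $\alpha=1$.

*Proof.* The lower bounds in parts 1 and 2 are Theorem 1. The upper bounds are Theorem 2, with $\delta=(\ln g)^{-1/4}$ and $\delta=\frac12$ respectively. Part 3 is proved in Appendix A.3. ∎

**Remark 1 (Obtaining the lottery).** In the model of [1], with $n$ consumers and returns at most $B$, Theorem 4 of [1] applies the dynamics of Freund and Schapire [15]. In time $O(Tn^2p)$ it finds a lottery on $T$ menus whose maximum expected regret is at most
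$$\widehat{\mathcal R}_{\rm fair}(p)+B\left(\sqrt{\frac{2\ln g}{T}}+\frac{\ln g}{T}\right).$$
Theorem 2 turns this into one menu of $O(g+p\sqrt{\log g})$ products with no further loss in regret, however large $T$ is. For general preferences, the same dynamics need an oracle for minimizing weighted regret.

**Remark 2 (Scope of the lower bounds).** Our lower bounds use asset exclusions. We do not claim them for consumers who differ only in a scalar risk tolerance.

For $\alpha=1$ they do transfer to socially fair $p$-median with candidate facilities in a metric space. In a screening instance, put each consumer at distance $1$ from the assets that give her zero regret and at distance $3$ from the others. Let all remaining distances be $2$. The average cost of a nonempty menu $S$ for group $k$ is then $1+2R_k(S)$.

**Remark 3 (Diminishing returns are needed).** For welfare functions that are maxima of additive functions, the bound $gp$ cannot be improved. Take disjoint $p$-sets $A_1,\dots,A_g$, and let $f_k(S)=\max\{p-\frac12,\,|S\cap A_k|\}$ for $S\neq\emptyset$. The uniform lottery on the $A_k$ gives each group more than $p-\frac12$. A menu that does as well must contain every $A_k$.

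## Appendix A: Omitted Proofs

### A.1 Proof of Fact 1

Let $\psi(z)=1-e^{-1/z^2}$, so that $\psi(z)\le\min\{1,z^{-2}\}$. Substituting $x=sz$ gives
$$\Phi_\alpha(s^2)=s\int_0^{s/\ln\alpha}\psi(z)\,dz .$$
Substituting $u=1/z$ and integrating by parts, $\int_0^\infty\psi=2\int_0^\infty e^{-u^2}du=\sqrt\pi$. Also,
$$\Phi_1(L)-\Phi_\alpha(L)\le\int_{L/\ln\alpha}^\infty \frac{L}{x^2}\,dx=\ln\alpha.$$
This proves part 1.

For part 2, the upper bound follows from part 1 and $\psi\le1$. The lower bound follows from $\psi\ge1-1/e$ on $(0,1]$.

For part 3 with $\alpha>1$, put $z_0=s/\ln\alpha$. The derivative of $\Phi_\alpha(s^2)$ in $s$ is $\int_0^{z_0}\psi+z_0\psi(z_0)$, which lies in $[0,\sqrt\pi+1]$. For $\alpha=1$ the derivative is $\sqrt\pi$. ∎

### A.2 Proof of Lemma 3

Put $\beta=L/\ell$ and $z_j=\beta\lambda_j$. By independence,
$$\mathbb Ee^{-\beta\Lambda}\le\prod_{j\le K}\Big(e^{-\ell}+(1-e^{-\ell})e^{-z_j}\Big).$$
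Every factor is at most $2\exp(-\min\{z_j,\ell\})$. If $z_j\le\ell/2$, then the inequality $e^z-1\le ze^z$ bounds the factor by
$$e^{-z_j}\big(1+e^{-\ell}(e^{z_j}-1)\big)\le\exp\big(-(1-e^{-\ell/2})z_j\big).$$
If $z_j>\ell/2$, then $(j-1)^2<2\beta^2$. This holds for at most $1+\sqrt2\beta$ indices. Hence
$$\mathbb Ee^{-\beta\Lambda}\le2^{1+\sqrt2\beta}\exp\Big(-(1-e^{-\ell/2})\sum_{j\le K}\min\{z_j,\ell\}\Big).$$

The infinite sequence $z_j$ decreases from $\infty$ to $0$. Let $n\ge1$ be the last index with $z_n\ge\ell$. Then
$$\sum_{j\ge1}\min\{z_j,\ell\}=n\ell+\frac{\beta L}n\ge2\sqrt{\ell\beta L}=2L .$$
The terms with $j>K$ contribute at most $\beta L/K$. Moreover, $2Le^{-\ell/2}=2\beta\ell e^{-\ell/2}\le4\beta/e$. Combining these bounds,
$$\mathbb Ee^{-\beta\Lambda}\le2\exp\Big(-2L+\beta\Big(\sqrt2\ln2+\frac4e+\frac LK\Big)\Big)\le2\exp\Big(-2L+\beta\Big(3+\frac LK\Big)\Big).$$
Multiply by $\exp(\beta(\ell-3-L/K))$ and use $\beta\ell=L$. ∎

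### A.3 Proof of Theorem 3, Part 3

Write $a=\ln\alpha$ and $H=\frac pa\ln(1+ga/p)$, with $H=g$ when $a=0$. Always $H\le g$.

**Upper bound.** For $a=0$, this follows from part 2 and Fact 1. For $a>0$, take the union of $r=\lceil H/p\rceil$ independent draws from the lottery. It has at most $H+p$ products.

By Markov's inequality, the union leaves group $k$ with regret above $\alpha\bar r_k$ with probability at most $\alpha^{-r}$. So, for some outcome, the number of such groups is at most
$$g\alpha^{-r}\le\frac g{1+ga/p}\le H,$$
where we used $\ln(1+y)\ge y/(1+y)$. Apply part 2 to these groups, duplicating one if only one remains. This adds at most $p\,\Phi_\alpha(\ln g)+O(p+H)$ products.

**Lower bound.** First, $M_\alpha\ge p$. Indeed, a group of $p$ consumers who each accept a different single asset has $\widehat{\mathcal R}_{\rm fair}(p)=0$, and needs all $p$ assets for zero regret. Together with Theorem 1, this gives $M_\alpha=\Omega(p+p\,\Phi_\alpha(\ln g))$. By Fact 1, it remains to show that $M_\alpha=\Omega(H)$.

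We use a standard set-cover construction with integer parameters $h\ge p$, $n\ge1$ and $D\ge2$. There are $h$ blocks of $Dn$ assets each. For each block and each $n$-subset of it, a one-consumer group accepts exactly the other assets of that block. There are $h\binom{Dn}n$ groups. A menu with maximum regret below $1$ must contain at least $n+1$ assets from every block.

The lottery picks $p$ distinct blocks at random and one random asset from each. It gives every group expected regret $1-\frac ph(1-\frac1D)$. Therefore
$$h\binom{Dn}n\le g\quad\text{and}\quad1-\frac ph\Big(1-\frac1D\Big)<\frac1\alpha\qquad\text{imply}\qquad M_\alpha\ge h(n+1).\tag{7}$$

*Case $a\ge\frac14$.* Take $h=p$, $D=\lceil2\alpha\rceil$ and $n=\lfloor\ln(g/p)/\ln(eD)\rfloor$. If $n\ge1$, then (7) gives $M_\alpha\ge p\ln(g/p)/\ln(eD)$. If $n\le0$, the same bound follows from $M_\alpha\ge p$. Since $\ln(eD)=O(a)$ and $H\le p+\frac pa(\ln(g/p))_+$, we get $M_\alpha=\Omega(H)$.

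*Case $a<\frac14$.* Take $D=2$ and $h_0=\lfloor p/(2a)\rfloor\ge p$, with $h_0=\infty$ if $a=0$. The second condition in (7) holds for all integers $p\le h\le h_0$. There are three subcases.

- If $g\ge4h_0$, take $h=h_0$ and $n=\lfloor\log_4(g/h_0)\rfloor$. Here $h_0\ge p/(4a)$ and $g/h_0\ge\max\{4,2ga/p\}\ge1+ga/p$. So (7) gives $M_\alpha\ge H/(4\ln4)$.
- If $4p\le g<4h_0$, take $h=\lfloor g/4\rfloor$ and $n=1$. Then (7) gives $M_\alpha\ge g/4\ge H/4$.
- If $g<4p$, then $M_\alpha\ge p\ge H/4$. ∎
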